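# When Is Asymptotically Optimal Model Selection Possible? Exact Conditions for Orthonormal Regressors

Claude

*Autonomous unpublished manuscript*

**Summary.** The classical conditions for the asymptotic optimality of Mallows' $C_p$ are only sufficient, and they leave open whether another procedure succeeds where $C_p$ fails. We study this question for orthonormal regressors and normal errors of known variance. Optimality is required along every sequence of regression functions whose minimal risk is of larger order than $1/n$.

For a class of candidates closed under intersections, optimal selection is possible if and only if the number of candidates enlarging a given one, $m_0$, by $k$ regressors is at most $\exp\{\frac12(1-\ln 2)k+o(k+|m_0|)+O(1)\}$. In that case $C_p$, with a sublinear addition to its penalty, is optimal even under misspecification. Otherwise no estimator of any kind attains the oracle risk uniformly, even over correctly specified models.

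For a general class, the modified $C_p$ is optimal whenever some procedure is risk optimal, provided that the models of dimension at most $k$ have Vapnik–Chervonenkis dimension $o(k)$. This proviso cannot be relaxed to a linear bound. We construct classes that admit an optimal procedure although every residual sum of squares with a nonrandom penalty fails, as does every choice among the best-fitting models of each dimension.

*AMS subject classifications:* Primary 62J05; secondary 62C20.

*Key words:* Model selection, asymptotic optimality, Mallows' $C_p$, necessary conditions, Vapnik–Chervonenkis dimension.

## 1 Introduction

Consider observations

$$y_k=f(x_k)+\varepsilon_k,\qquad k=1,\dots,n, \tag{1.1}$$

at fixed design points, where the errors are independent $N(0,\sigma^2)$ and $\sigma^2$ is known. The vector $\mu=(f(x_1),\dots,f(x_n))^T$ is unrestricted. We are given $p_n<n$ regressors satisfying

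$$\frac1n\sum_{k=1}^n g_i(x_k)g_j(x_k)=\delta_{ij}. \tag{1.2}$$

These assumptions are kept throughout the paper.

A model is a subset $m$ of $m_1=\{1,\dots,p_n\}$, and $M_n$ is the class of candidates. Let $P_m$ project onto the span of the regressors in $m$. The loss and the risk of the least squares fit are

$$L_n(m)=\frac1n\|\mu-P_my\|^2,\qquad R_n(m)=\Delta_n(m)+\frac{|m|}{n}\sigma^2,$$

where $\Delta_n(m)=n^{-1}\|\mu-P_m\mu\|^2$. Their minima over $M_n$ are denoted by $l_n$ and $r_n$. A model with $\Delta_n(m)=0$ is called adequate. With $RSS(m)=n^{-1}\|y-P_my\|^2$, the criterion of Mallows (1973) is $RSS(m)+2n^{-1}|m|\sigma^2$.

Shibata (1981) proved that its minimizer asymptotically attains the oracle risk if

$$\sum_{m\in M_n}\delta^{\,nR_n(m)}\to0\quad\text{for every }\delta\in(0,1). \tag{1.3}$$

Droge (2003) examined systematically how the penalty and the complexity of $M_n$ enter such results. He concluded that penalties with a factor close to 2 are the natural first choice when optimality is the aim. His conditions for optimality, like (1.3), are sufficient ones, which leaves two questions. For which classes is optimal selection possible at all? And when it is possible, can it always be achieved by penalizing the dimension?

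Section 2 answers both questions for classes of sublinear Vapnik–Chervonenkis (VC) dimension and for all classes closed under intersections. For the latter, the answer is a count of models with the sharp constant $(1-\ln2)/2$, and the impossibility statement covers arbitrary estimators. Section 3 shows that for general classes the answer to the second question is no. Earlier work and the limits of the results are discussed in Section 4. The proofs are collected in an appendix.

## 2 Asymptotic optimality of penalized procedures

### 2.1 Notions and preliminary results

A procedure is a possibly randomized rule $\hat m$ with values in $M_n$. It may depend on $n$, $M_n$ and $\sigma$.

**Definition.** A procedure is *asymptotically $r_n$-optimal* if $R_n(\hat m)/r_n\to1$ in probability for every sequence of vectors $\mu\in\mathbb R^n$ with $nr_n\to\infty$. It is *asymptotically $l_n$-optimal* if $L_n(\hat m)/l_n\to1$ in probability for all such sequences.

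A weaker requirement concerns only adequate models and allows any estimator, including shrinkage and model averaging. We say that the oracle risk is *attainable in the adequate case* if the following holds. For every $\eta>0$ there is a $K$ such that, for all large $n$, some estimator $\tilde\mu$ satisfies

$$P\big(\|\tilde\mu-\mu\|^2\le\sigma^2\{(1+\eta)|m|+K\}\big)\ge0.9\quad\text{whenever } m\in M_n,\ \Delta_n(m)=0. \tag{2.1}$$

A *modified $C_p$-procedure* is a minimizer of

$$C(m)=RSS(m)+\frac{\sigma^2}{n}(h_1+\dots+h_{|m|}), \tag{2.2}$$

where $h_1\ge h_2\ge\cdots$ converges to 2 and does not depend on $n$.

We use two measures of complexity. A set $D\subseteq m_1$ is shattered by a class if every subset of $D$ is a trace $m\cap D$ of a member $m$. Let $v_n(k)$ be the largest size of a set shattered by $\{m\in M_n:|m|\le k\}$, or zero if there is none. The VC dimension is *sublinear* if

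$$\sup_n v_n(k)=o(k)\quad\text{as }k\to\infty. \tag{2.3}$$

For $T\subseteq m_1$ let

$$N_n(T,k)=\#\{m\in M_n:\ m\supseteq T,\ |m\setminus T|=k\}.$$

The classes satisfy the *growth condition* $G(\lambda)$, $\lambda\ge0$, if for every $\eta>0$ there is a $K$ with

$$\ln N_n(m_0,k)\le\lambda k+\eta(k+|m_0|)+K\quad\text{for all } n,\ k\text{ and } m_0\in M_n. \tag{2.4}$$

**Lemma 2.1** *Suppose that an asymptotically $r_n$-optimal procedure exists, or that the oracle risk is attainable in the adequate case. Then for every $\eta>0$ there is a $K$ such that*

$$\ln N_n(T,k)\le72k+\eta|T|+K\quad\text{for all } n,\ k\text{ and } T\subseteq m_1.$$

**Lemma 2.2** *If the classes $M_n$ are closed under intersections and satisfy $G(\lambda)$ for some finite $\lambda$, then (2.3) holds.*

### 2.2 Classes of sublinear VC dimension

Let $\kappa(T)$ be the smallest dimension of a candidate containing $T$. For independent standard normal variables $\xi_i$, for $s\in[0,1)$ and for integers $t\ge\kappa(T)$, put

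$$\Omega_s(T,t)=\max_{m\in M_n,\ m\supseteq T,\ |m|\le t}\Big\{\sum_{i\in m\setminus T}(\xi_i^2-1)-(1-s)(|m|-\kappa(T))\Big\}.$$

If the coefficients in $T$ are very large and all others vanish, then $\Omega_0$ measures how far noise can push $C_p$ below the value expected for the best model. The relevant condition is

$$\lim_{t\to\infty}\ \sup_{n}\ \sup_{T:\,\kappa(T)\le t}P\big(\Omega_s(T,t)>\epsilon t\big)=0\quad\text{for every }\epsilon>0. \tag{2.5}$$

It does not involve the regression function.

**Theorem 2.1** *Under (2.3) the following statements are equivalent.*

*(i) Some procedure is asymptotically $r_n$-optimal.*

*(ii) Condition (2.5) holds with $s=0$.*

*(iii) Some modified $C_p$-procedure is asymptotically both $r_n$- and $l_n$-optimal.*

*If (2.3) holds and (2.5) holds with some $s>0$, then the ordinary $C_p$-procedure is optimal in both senses. It remains so if $\sigma^2$ is replaced by an estimator that is consistent along the sequence considered.*

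### 2.3 Classes closed under intersections

The notion of consistency in Droge (2003) rests on the pseudo-true model, the smallest model with minimal bias. When $m_1\in M_n$, a smallest such candidate exists for every regression function exactly when $M_n$ is closed under intersections. Nested models, all subsets, unions of groups, trees and hierarchical models have this property.

For these classes no assumption on the VC dimension is needed. Put

$$\gamma=\frac{1-\ln2}{2}=0.1534\ldots$$

**Theorem 2.2** *Let each $M_n$ be closed under intersections. Then the following statements are equivalent.*

*(i) The growth condition $G(\gamma)$ holds.*

*(ii) Some modified $C_p$-procedure is asymptotically both $r_n$- and $l_n$-optimal.*

*(iii) Some procedure is asymptotically $r_n$-optimal.*

*(iv) Some procedure is asymptotically $l_n$-optimal.*

*(v) The oracle risk is attainable in the adequate case.*

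*If $G(\lambda)$ holds with some $\lambda<\gamma$, then the ordinary $C_p$-procedure is optimal in both senses, also with a consistent variance estimator.*

The implication from (v) to (ii) shows that misspecification is never the obstacle for these classes. If any estimator performs as well as least squares in a known true model, in the sense of (2.1), then a modified $C_p$ matches the best candidate when all candidates are wrong.

Condition (1.3), imposed on all sequences with $nr_n\to\infty$, forces $G(0)$. The theorem therefore also covers exponentially large classes to which (1.3) does not apply.

### 2.4 Illustration

1. (*Groups*) Let $M_n$ consist of all unions of $q_n\to\infty$ disjoint groups of $b_n$ regressors. Since $N_n(m_0,jb_n)\le q_n^j$ and $N_n(\emptyset,b_n)=q_n$, optimal selection is possible if and only if
$$\liminf_{n\to\infty}\ b_n/\ln q_n\ \ge\ 1/\gamma=6.517\ldots$$

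2. (*Trees*) Attach $b$ regressors to each node of a complete binary tree whose depth tends to infinity, and let $M_n$ consist of the rooted subtrees. There are at most $4^{k/b}$ models of dimension $k$, an arbitrarily small exponential rate when $b$ is large.

   Nevertheless $G(\gamma)$ fails for every fixed $b$. Let $m_0$ be the tree without its last level, and add a fixed fraction $\alpha<e^{-2\gamma b}$ of the leaves. Then $\ln N_n(m_0,k)\ge2\gamma k$, with $k$ of the same order as $|m_0|$. So the number of models per dimension does not decide the question.

3. (*A helpful candidate*) Let $M_n$ consist of $q_n$ disjoint models of dimension $b_n\to\infty$. By Theorem 2.1, $r_n$-optimal selection is possible if and only if $\ln q_n=o(b_n)$. Adding the empty model closes the class under intersections, and the requirement relaxes to $\limsup(\ln q_n)/b_n\le\gamma$.

## 3 Classes on which the usual criteria fail

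The $C_p$ criterion can prefer a model because the noise is unusually small on the regressors that the model omits. No signal can imitate this effect, so a better procedure may ignore it. Condition (2.3) makes the effect negligible. We now construct classes in which it matters.

Fix an integer $\nu\ge8$ and let $\psi(x)=\frac12\{x-\ln(1+x)\}$, so that $\psi(1)=\gamma$. For an integer $b$ put

$$u=\nu b,\qquad d=u-b,\qquad a=d/u,\qquad N'=\lfloor2^{-b}e^{u\psi(a)}\rfloor.$$

Let $B=\{1,\dots,b\}\times\{0,1\}$ index $2b$ regressors. For each $j=(v,\ell)$ with $v\in\{0,1\}^b$ and $\ell\le N'$, take a set $U_j$ of $u$ further regressors, all these sets being disjoint. The class $M_n$ consists of $B$ and the models

$$m_j=\{(i,v_i):i\le b\}\cup U_j.$$

Here $b=b_n$ tends to infinity so slowly that $p_n<n$.

The *screened procedure* retains $m_j$ only if

$$\|P_{U_j}y\|^2>\sigma^2(u+d+b^{9/10}).$$

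It then minimizes $C_p$ over $B$ and the retained models.

**Theorem 3.1** *These classes have the following properties.*

*(i) $v_n(k)\le2k/\nu$ for all $n$ and $k$.*

*(ii) The screened procedure is asymptotically both $r_n$- and $l_n$-optimal.*

*(iii) There is a $c>0$ for which the following holds. Suppose that $\hat m$ always has the smallest $RSS$ among the candidates of its dimension, or that it minimizes $RSS(m)+\mathrm{pen}_n(m)$ for a nonrandom function $\mathrm{pen}_n$. Then there is a sequence of vectors $\mu$, each having an adequate candidate, such that $nr_n\to\infty$ and*

$$P\big(R_n(\hat m)\ge(1+c)r_n,\ \ L_n(\hat m)\ge(1+c)l_n\big)\to1.$$

Part (iii) covers $C_p$, AIC, BIC, the generalized information criterion, the final prediction error and generalized cross-validation, with any data-dependent calibration of their constants. On these classes an optimal procedure must sometimes choose a model that fits worse than another one of the same dimension. Since $\nu$ is arbitrary, (2.3) cannot be replaced in Theorem 2.1 by $v_n(k)\le\alpha k$ for any fixed $\alpha>0$.

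## 4 Some related work

Sufficient conditions for the optimality of $C_p$ were given by Shibata (1981), Li (1987), Shao (1997) and Droge (2003). They allow general designs and, except for the first, nonnormal errors. All of them make $C_p$ uniformly accurate over $M_n$, which is not the case for the exponentially large classes admitted here. The finite-sample bounds of Cauchois, Ali and Duchi (2021) give optimality when $\ln|M_n|=o(nr_n)$.

Birgé and Massart (2007) gave sufficient penalties for arbitrary Gaussian classes and showed that smaller penalties fail on several large classes; see Arlot (2019) for a survey. These lower bounds concern penalized procedures. Lower bounds for general estimators are known for particular classes, notably all subsets (Donoho and Johnstone, 1994; Foster and George, 1994). Peng, Li and Yang (2023) gave a sufficient condition and a negative result for model averaging. We know of no earlier condition that is necessary and sufficient for the existence of an optimal procedure over a family of classes as wide as those in Section 2.

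Several ingredients of the proofs come from elsewhere.

- The exponent $\psi$ determines the constants in the block thresholding of Cai (1999).
- Overlaps and VC dimension appear in the testing problems of Addario-Berry et al. (2010).
- The choice of $T$ in the proof of Theorem 2.2 is the reduction to spread families used by Alweiss et al. (2021).
- The subsequent comparison with a posterior draw follows Mossel et al. (2022). It is related to the all-or-nothing results of Niles-Weed and Zadik (2020) and Hou and Liu (2026).

The results have the following limits. We do not characterize the classes of linear VC dimension that are not closed under intersections. Outside Theorem 2.2, necessity is proved only for $r_n$-optimality. The lower bounds use regression functions that vary with $n$, so they do not address optimality for one fixed $f$. Correlated regressors and nonnormal errors are not treated.

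## Appendix: Proofs

We take $\sigma=1$. Write

$$z_i=n^{-1/2}\sum_kg_i(x_k)y_k=\tau_i+\xi_i,\qquad i\in m_1,$$

where the $\xi_i$ are independent $N(0,1)$. Put $w(A)=\sum_{i\in A}\tau_i^2$, $m^c=m_1\setminus m$ and $\beta=\|\mu\|^2-\|\tau\|^2$. As $p_n<n$, any $\tau$ and any $\beta\ge0$ can occur. Let $R,L,r,l$ denote $n$ times $R_n,L_n,r_n,l_n$. Then

$$R(m)=\beta+w(m^c)+|m|,\qquad L(m)=R(m)+\sum_{i\in m}(\xi_i^2-1), \tag{A1}$$

and $nRSS(m)=\|y\|^2-\sum_{i\in m}z_i^2$.

We use four standard facts.

- For $x>0$, $P(\chi_u^2\ge(1+x)u)\le e^{-u\psi(x)}$, and the exponent is exact as $u\to\infty$. For $0<x<1$, $P(\chi^2_u\le(1-x)u)\le e^{-u\psi(-x)}$.
- A set of standard normal measure at least $1/2$ is at distance more than $x$ from $\xi$ with probability at most $e^{-x^2/2}$ (Borell, 1975).
- For every fixed vector $c$, $\|\xi+c\|$ is stochastically at least $\|\xi\|$ (Anderson, 1955).
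- A class of VC dimension $v$ has at most $\sum_{i\le v}\binom{|S|}{i}$ traces on a set $S$ (Sauer, 1972).

The last sum is at most $x^{-v}(1+x)^{|S|}$ for every $x\in(0,1)$. Hence (2.3) implies, uniformly in $n$ and $S$,

$$\text{the models of dimension }O(t)\text{ have }e^{o(t)}\text{ traces on any set }S\text{ of size }O(t). \tag{A2}$$

Optimality along all sequences is a uniform property. If $\hat m$ is $r_n$-optimal and $\eta>0$, there is a $K$ such that $P(R(\hat m)>(1+\eta)r)\le\eta$ for all large $n$ and all $\mu$ with $r\ge K$. Otherwise counterexamples along a subsequence, completed by vectors with $\beta=n$, would contradict the definition. The same holds for $l_n$-optimality, with $L$ and $l$ in the probability.

Now add to $y$ a fixed vector of squared length $K$ orthogonal to the regressors. This turns an $r_n$-optimal procedure into one that satisfies, for all large $n$,

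$$P\big(R(\hat m)\le(1+\eta)r+K\big)\ge1-\eta\quad\text{for }\beta=0\text{ and all }\tau. \tag{A3}$$

All lower bounds below use $\beta=0$.

**Lemma A.1** *Make either assumption of Lemma 2.1, and let $\eta,\rho\in(0,1)$. There is a $K\ge1$ such that, for all large $n$ and every $T\subseteq m_1$, there is a randomized set $A\subseteq T^c$, computed from $(z_i)_{i\notin T}$, with the following property. Suppose that $U\subseteq T^c$, that $T\cup U\in M_n$, and that $\tau_i=0$ for $i\notin T\cup U$. Put $X=|U|+\eta|T\cup U|+K$. Then, with probability at least $3/4$,*

$$|A|\le2X/\rho,\qquad w(U\setminus A)\le(1+\sqrt\rho)^2X. \tag{A4}$$

**Proof.** We simulate the coordinates $z_i$, $i\in T$, and the noise orthogonal to the regressors.

Given an $r_n$-optimal procedure, use $\tau_i=1$ on $T$ and put $A=\hat m\setminus T$. Then $R(\hat m)=|T|+|A|+w(U\setminus A)$ and $r\le|T|+|U|$. So (A3), with $\min(\eta,1/4)$ in place of $\eta$, gives $|A|+w(U\setminus A)\le X$ with probability at least $3/4$.

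Under (2.1), used with $\eta/2$, draw $\tau_i$, $i\in T$, independently from $N(0,v)$, where $v/(1+v)=1-\eta/4$. Let $\tilde\tau$ be the coordinate vector of $\tilde\mu$. Given the data, $(\tau_i)_{i\in T}$ is normal with covariance $(1-\eta/4)I$. By the inequalities of Anderson and Chebyshev, the squared error on $T$ is at least $(1-\eta/2)|T|-K'$ with probability at least $0.9$, where $K'$ depends only on $\eta$.

For a suitable $K$, the squared error on $T^c$ is therefore at most $X$ with probability at least $0.8$. On that event, $A=\{i\notin T:\tilde\tau_i^2>\rho\}$ satisfies $|A|\le|U|+X/\rho$ and $w(U\setminus A)^{1/2}\le X^{1/2}+(\rho|U|)^{1/2}$. □

**Proof of Lemma 2.1.** Apply Lemma A.1 with $\rho=1/4$ and $|U|=k$, and put $H=\ln N_n(T,k)$. It suffices to prove $H<36X$, since $\eta$ is arbitrary and finitely many $n$ can be absorbed into $K$. Suppose that $H\ge36X$.

Draw $U=\{i_1<\dots<i_k\}$ uniformly from the sets $m\setminus T$ counted by $N_n(T,k)$. Put

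$$a_j=-\ln P(i_j\mid i_1,\dots,i_{j-1}),$$

so that $\sum_ja_j=H$. Set $\tau_{i_j}=(a_j/8)^{1/2}$, and $\tau_i=0$ elsewhere on $T^c$. On the event (A4) we have $|A|\le8X$ and $\sum_{j:i_j\notin A}a_j\le18X\le H/2$. Thus the event

$$\mathcal E=\Big\{|A|\le8X,\ \sum_{j:i_j\in A}a_j\ge H/2\Big\}$$

has probability at least $3/4$.

For a fixed set $A$,

$$E\exp\Big(\sum_{j:i_j\in A}a_j\Big)\le2^{k+|A|}.$$

Indeed, there are at most $2^{k+|A|}$ ways to specify the positions $j$ with $i_j\in A$ and the set $U\cap A$. Each specification determines these $i_j$, and it contributes at most one by successive conditioning.

Let $Q$ be the law under which the data are pure noise independent of $U$. Markov's inequality gives $Q(\mathcal E)\le2^{9X}e^{-H/2}$. The likelihood ratio with respect to $Q$ has second moment $e^{H/8}$. By the Cauchy–Schwarz inequality,

$$9/16\le2^{9X}e^{-3H/8}\le e^{-7X},$$

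which is impossible for $X\ge1$. □

**Proof of Lemma 2.2.** Let $D$, with $|D|=v$, be shattered by the models of dimension at most $k$. For $T\subseteq D$, let $\bar T$ be the intersection of all candidates containing $T$. Then $\bar T\in M_n$, $\bar T\cap D=T$ and $|\bar T|\le k$.

Fix an integer $J\ge2$, let $K_J$ be the constant in (2.4) for $\eta=1/J$, and put $j=\lfloor v/(2J)\rfloor$. Suppose that $|T|\le v/2$. The sets $\overline{T\cup A}$, with $A\subseteq D\setminus T$ and $|A|=j$, are at least $J^j$ distinct candidates containing $\bar T$. If $x$ is the largest of the increments $|\overline{T\cup A}|-|\bar T|$, then summing (2.4) over the increments up to $x$ gives

$$j\ln J\le(\lambda+1)x+k/J+K_J.$$

Start from $T=\emptyset$ and make $J$ such maximal enlargements. The increments sum to at most $k$, so

$$(v/2-J)\ln J\le(\lambda+2)k+JK_J.$$

Let first $k$ and then $J$ tend to infinity. □

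In what follows, (2.5)$^-$ denotes (2.5) with $s=0$ and with $1-\xi_i^2$ in place of $\xi_i^2-1$. The corresponding maximum is denoted by $\Omega^-$.

**Lemma A.2** *Assume (2.3) and (2.5), and let $\epsilon\in(0,1)$. For all sufficiently large $t$, all $n$ and all $\mu$ with $r\le t$, the following holds with probability at least $1-1/t$. For each $m\in M_n$ with $R(m)\le t$ there is an $\bar m\in M_n$ with $d:=|m|-|\bar m|\ge0$ and*

$$w(\bar m^c)\le w(m^c)+\epsilon t,\qquad\Big|\sum_{i\notin m}\tau_i\xi_i\Big|\le\epsilon t,\qquad\sum_{i\in m}(\xi_i^2-1)\le(1-s)d+\epsilon t. \tag{A5}$$

*If (2.5)$^-$ holds as well, we may also require $\sum_{i\in m}(\xi_i^2-1)\ge-d-\epsilon t$.*

**Proof.** Put $\alpha=(\epsilon/7)^2$ and $S=\{i:\tau_i^2>\alpha\}$. Since $r\ge\sum_i\min(\tau_i^2,1)$, we have $|S|\le t/\alpha$. For $m$ with $R(m)\le t$, let $T=m\cap S$ and $U=m\setminus S$, and let $\bar m$ be a smallest candidate containing $T$. Then $w(U)\le\alpha t$. This gives the first inequality in (A5), and also $w(T^c)\le2t$.

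For each fixed $T$, the following three statements hold except with probability $e^{-ct}$, where $c=c(\alpha)>0$ and $t$ is large:

- $|\sum_{i\in T}(\xi_i^2-1)|\le\alpha t$;
- $|\sum_{i\notin T}\tau_i\xi_i|\le\alpha t$;
- there is a point $\xi'$ with $\|\xi-\xi'\|^2\le\alpha t$ at which $\Omega_s(T,t)\le\alpha t$, and, under (2.5)$^-$, also $\Omega^-(T,t)\le\alpha t$.

The third follows from (2.5) and Borell's inequality. By (A2) there are only $e^{o(t)}$ sets $T$, so the statements hold for all of them with probability at least $1-1/t$.

On that event, $\|\xi'_U\|^2\le|U|+(1-s)d+\alpha t\le3t$. Consequently

$$\big|\|\xi_U\|^2-\|\xi'_U\|^2\big|\le5\sqrt\alpha\,t,\qquad\Big|\sum_{i\in U}\tau_i\xi_i\Big|\le3\sqrt\alpha\,t.$$

Adding the contributions of $T$ and $U$ proves the assertions. □

**Proof of Theorem 2.1.** Clearly (iii) implies (i). The rest is proved in three steps.

*Step 1: (2.5) gives $r_n$-optimality.* Choose a nonincreasing sequence $\epsilon_t\to0$, with $\epsilon_t\ge t^{-1/4}$, such that Lemma A.2 holds with $\epsilon=\epsilon_t$ for all large $t$. If $s=0$, put $h_k=2+\sqrt{\epsilon_k}$. If $s>0$, put $h_k=2$. Let

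$$D(m)=R(m)+\sum_{k\le|m|}(h_k-2),$$

and let $m^*$ minimize $D$, with value $D^*$. Then $D^*/r\to1$ as $r\to\infty$. Up to a term not depending on $m$, the criterion $nC(m)$ equals

$$D(m)+2\sum_{i\notin m}\tau_i\xi_i-\sum_{i\in m}(\xi_i^2-1).$$

With probability tending to one, Lemma A.2 applies simultaneously to all powers of two $t\ge r$, and $|\sum_{i\in m^*}(\xi_i^2-1)|\le r^{3/4}$. Let $t$ be the smallest power of two not below $\max\{R(\hat m),D^*\}$, and let $d$ belong to $\hat m$. The inequality $C(\hat m)\le C(m^*)$ and (A5) give

$$D(\hat m)\le D^*+(1-s)d+6\epsilon_tt.$$

Comparing $\hat m$ with its $\bar m$ gives

$$D(\hat m)\ge D^*+(h_t-1)d-\epsilon_tt.$$

Thus $(h_t-2+s)d\le7\epsilon_tt$, so that $d=o(t)$ and $R(\hat m)\le D^*+o(t)$. As $t\le2\max\{R(\hat m),D^*\}$, it follows that $R(\hat m)/r\to1$. By (A1) and (A5) we also get

$$L(\hat m)\le(1+o_P(1))\,r. \tag{A6}$$

A consistent variance estimator changes $nC(\hat m)$ and $nC(m^*)$ by $o_P(1)t$, which does not affect the argument when $s>0$.

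*Step 2: (i) implies (2.5) with $s=0$, and also (2.5)$^-$.* Let $X_i=\xi_i^2-1$ or $X_i=1-\xi_i^2$, according to the condition considered. Suppose that the condition fails. Then for some $\epsilon\in(0,1)$ there is a sequence of triples $(n,T,t)$, with $t\to\infty$, along which the maximum exceeds $\epsilon t$ with probability at least $\epsilon$. Necessarily $n\to\infty$. Put

$$q=1-\epsilon/4,\qquad\rho=\epsilon\,\psi(\epsilon/2)/16,\qquad\eta=\rho^2/600.$$

Let $\mathcal M$ be the class of candidates that contain $T$ and have dimension at most $t$. Let $\mathcal V$ consist of the intersections of at most $1+2/\eta$ members of $\mathcal M$. For a set $V\supseteq T$ contained in a member of $\mathcal M$, define

$$F(V)=q\sum_{i\in V\setminus T}X_i-\kappa(V)+\kappa(T).$$

When the maximum exceeds $\epsilon t$, some $m\in\mathcal M$ has $F(m)>\epsilon t/2$. Starting from $V=m$, replace $V$ by $V\cap B$ as long as some $B\in\mathcal M$ increases $F$ by more than $\eta t$. The total increase is at most $2t$, because either $X_i\ge-1$ for all $i$ or $X_i\le1$ for all $i$. The process therefore stops at some $V\in\mathcal V$.

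Since $\kappa(V\cap B)\le|B|$, this $V$ satisfies

$$q\sum_{V\setminus T}X_i\ge\frac{\epsilon t}2,\qquad q\sum_{V\setminus B}X_i\ge\kappa(V)-|B|-\eta t\quad\text{for all }B\in\mathcal M. \tag{A7}$$

Denote the event (A7) by $E_V$. We have shown that $\sum_{V\in\mathcal V}P(E_V)\ge\epsilon$.

Fix $V$ with $P(E_V)>0$. For $i\in V\setminus T$ put $x_i=\max\{E(X_i\mid E_V),0\}$, and let $\Psi=\sum_i\psi(x_i)$. The inequalities (A7) remain true with $x_i$ in place of $X_i$. The second one then holds for every candidate $B\supseteq T$, being trivial when $|B|>t$. The first one and the convexity of $\psi$ give $\Psi\ge t\psi(\epsilon/2)$.

For either choice of $X_i$ and for $0\le c<1/2$, we have $Ee^{cX_i}\le e^{-c}(1-2c)^{-1/2}$. Take $c_i=x_i/\{2(1+x_i)\}$. Jensen's inequality yields

$$P(E_V)\exp\Big(\sum_i c_ix_i\Big)\le E\exp\Big(\sum_i c_iX_i\Big),\qquad\text{and hence}\qquad P(E_V)\le e^{-\Psi}. \tag{A8}$$

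We now construct a signal that imitates $E_V$. Let $m_V$ be a smallest candidate containing $V$, and put $x_i=0$ on $m_V\setminus V$. Choose $x_0=x_0(\epsilon)$ such that $qx/2\le(1-\epsilon/8)\psi(x)$ for $x>x_0$. Set $\tau_i=\sqrt{2t}$ on $T$ and $\tau_i=0$ outside $m_V$. For $i\in m_V\setminus T$, take independently

$$\tau_i\sim N(0,qx_i+\rho)\ \text{ if }x_i\le x_0,\qquad\tau_i=(qx_i+\rho)^{1/2}\ \text{ if }x_i>x_0.$$

Let $P_V$ be the resulting law of the data. Let $Q$ be the law with the same signal on $T$ and none elsewhere; it does not depend on $V$. The Kullback–Leibler divergence of $N(0,1+x)$ from $N(0,1)$ is $\psi(x)$, and $\psi(qx+\rho)\le q\psi(x)+\rho/2$. For large $t$ we obtain

$$KL(P_V\|Q)+\ln2\le(1-\epsilon/8)\Psi+\rho t\le(1-\epsilon/16)\Psi. \tag{A9}$$

The random $\tau_i$ have variances at most $x_0+1$. By exponential tail bounds and (A2), with probability tending to one uniformly in $V$,

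$$w(m_V\setminus B)\ge q\sum_{V\setminus B}x_i+\rho|m_V\setminus B|-\eta t \tag{A10}$$

for all candidates $B\supseteq T$ with $|B|\le2t$.

Since $r\le\kappa(V)\le t$, the procedure in (A3) satisfies

$$R(\hat m)\le\kappa(V)+2\eta t<2t$$

with probability at least $1-\eta$, for large $t$. This forces $\hat m\supseteq T$ and $|\hat m|\le2t$. Combined with (A7) and (A10), it gives $\rho|m_V\setminus\hat m|\le4\eta t$. Hence the event

$$H_V=\{|\hat m|\le2t,\ |m_V\setminus\hat m|\le4\eta t/\rho\}$$

has $P_V(H_V)\ge1-2\eta\ge1-\epsilon/32$.

Every event $H$ satisfies $P_V(H)\ln\{1/Q(H)\}\le KL(P_V\|Q)+\ln2$. By (A9), $Q(H_V)\ge\exp\{-(1-\epsilon/32)\Psi\}$. Together with (A8), this yields

$$P(E_V)\le e^{-\rho t/2}\,Q(H_V).$$

It remains to count the sets $V$ for which $H_V$ can hold at a given value of $\hat m$.

- By (A2), there are $e^{o(t)}$ possible traces $m_V\cap\hat m$.
- Given the trace, Lemma 2.1 leaves at most $\exp\{288\eta t/\rho+o(t)\}=\exp\{0.48\rho t+o(t)\}$ possibilities for $m_V$.
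- Given $m_V$, the set $V$ is an intersection of a bounded number of traces on $m_V$, which leaves $e^{o(t)}$ possibilities.

Summing over $V$ gives $\epsilon\le\exp\{-0.02\rho t+o(t)\}$, a contradiction.

*Step 3: $l_n$-optimality.* Assume (2.5). By Steps 1 and 2, both (2.5)$^-$ and the conclusion of Lemma 2.1 hold. In view of (A6), it suffices to prove $l\ge(1-o_P(1))r$.

There are at most $e^{72k+K}$ candidates of dimension $k$. For $c=e^{-149}$ we have $P(\chi_k^2\le ck)\le(ec)^{k/2}=e^{-74k}$. A union bound over $k\ge\sqrt r$ shows that, with probability tending to one,

$$L(m)\ge cR(m)-\sqrt r\quad\text{for all }m\in M_n.$$

So only models with $R(m)\le t:=\lceil2r/c\rceil$ need to be considered. For these, Lemma A.2 gives

$$L(m)\ge R(m)-d-\epsilon t\ge R(\bar m)-2\epsilon t\ge r-2\epsilon t.$$

As $\epsilon$ is arbitrary, the proof is complete. □

**Proof of Theorem 2.2.** *(i) implies (ii).* Assume $G(\lambda)$ with $\lambda\le\gamma$. By Lemma 2.2, (2.3) holds. Put $s=4(\gamma-\lambda)$, so that

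$$E\exp\{(\xi_i^2-2+s)/4\}=e^{-\lambda}.$$

Let $\bar T$ be the intersection of all candidates containing $T$. It is a candidate, and $|\bar T|=\kappa(T)$. Therefore

$$\Omega_s(T,t)=\sum_{i\in\bar T\setminus T}(\xi_i^2-1)+\max_{m\supseteq\bar T,\ |m|\le t}\ \sum_{i\in m\setminus\bar T}(\xi_i^2-2+s).$$

The first term has variance at most $2t$. The second exceeds $\epsilon t$ with probability at most

$$e^{-\epsilon t/4}\sum_{k\le t-|\bar T|}N_n(\bar T,k)e^{-\lambda k}=e^{-\epsilon t/4+o(t)}.$$

Thus (2.5) holds, and Theorem 2.1 gives (ii) as well as the final assertion.

*(ii) and (iii) are equivalent.* Under (iii), Lemmas 2.1 and 2.2 give (2.3), so Theorem 2.1 applies. The converse is trivial, and so is the implication from (ii) to (iv).

*(iv) implies (v).* Apply the procedure to $y$ plus a fixed vector of squared length $K$ orthogonal to the regressors, as in the derivation of (A3). If $m$ is adequate, the oracle loss for the shifted data is at most $K+\sum_{i\in m}\xi_i^2$. Hence, with probability at least $1-\eta$,

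$$\|P_{\hat m}y-\mu\|^2\le(1+\eta)\sum_{i\in m}\xi_i^2+\eta K.$$

As $\eta$ is arbitrary, Chebyshev's inequality yields (2.1).

*(v) implies (i).* Lemmas 2.1 and 2.2 again give (2.3). Suppose that $G(\gamma)$ fails. Then there are $\lambda>\gamma$, $c>0$ and a sequence of triples $(n,m_0,k)$ with

$$\ln N_n(m_0,k)-\lambda k-cj\to\infty,\qquad j=|m_0|+k.$$

Necessarily $n\to\infty$. Choose $T\supseteq m_0$, $|T|\le j$, to maximize $N_n(T,j-|T|)e^{\lambda|T|}$, and put $u=j-|T|$. Let $\pi$ be the uniform law on the sets $m\setminus T$ counted by $N_n(T,u)$, and let $U$ have law $\pi$. By maximality,

$$P(V\subseteq U)\le e^{-\lambda|V|}\quad\text{for every set }V. \tag{A11}$$

Comparison with $m_0$ gives $\ln N_n(T,u)-cj\to\infty$. Lemma 2.1, with $\eta=c/2$, then gives $72u-cj/2\to\infty$. Hence $u\to\infty$ and $j=O(u)$.

Choose $a>1$ and $\lambda'$ with $\psi(a)<\lambda'<\lambda$. Given $U$, draw $\tau_i$ independently from $N(0,a)$ for $i\in U$, and put $\tau_i=0$ elsewhere on $T^c$. From now on $z$ denotes $(z_i)_{i\notin T}$. Let $\Lambda_V$ be the product over $i\in V$ of the density ratios of $N(0,1+a)$ to $N(0,1)$ at $z_i$. Let $U'$ be a draw from the posterior law of $U$ given $z$. We claim that

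$$E|U\cap U'|=o(u). \tag{A12}$$

Fix $\epsilon>0$. The conditional probability of $|U\cap U'|\ge\epsilon u$, given $U$ and $z$, equals $Y_1/Y$, where

$$Y=\sum_W\pi(W)\Lambda_W,\qquad Y_1=\sum_{W:\,|W\cap U|\ge\epsilon u}\pi(W)\Lambda_W.$$

Since $Y$ is the density of $z$ with respect to pure noise, $P(Y\le x)\le x$ for every $x>0$.

By (A2), only $e^{o(u)}$ sets $V$ have the form $W\cap U$ with $\pi(W)>0$. For such a $V$, $\ln\Lambda_V$ is a sum of $|V|$ independent, identically distributed variables with mean $\psi(a)$ and exponential tails. So, with probability tending to one, $\Lambda_V\le e^{\lambda'|V|}$ for all these $V$ with $|V|\ge\epsilon u$.

On that event, (A11) gives

$$E\big(Y_1\mid U,(z_i)_{i\in U}\big)\le\exp\{o(u)-(\lambda-\lambda')\epsilon u\}\to0,$$

because the density ratios outside $U$ have conditional mean one. Thus $Y_1/Y\to0$ in probability, which proves (A12).

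Now apply Lemma A.1 with $\rho$ and $\eta$ so small that eventually

$$(1+\sqrt\rho)^2X\le(1+a)u/2.$$

This is possible because $a>1$ and $j=O(u)$. Replace $A$ by the empty set when $|A|>2X/\rho$. With $\pi_i=P(i\in U\mid z)$ we have $E\sum_i\pi_i^2=E|U\cap U'|$, and therefore

$$E|A\cap U|=E\sum_{i\in A}\pi_i\le(2X/\rho)^{1/2}\big(E|U\cap U'|\big)^{1/2}=o(u).$$

A second use of the Cauchy–Schwarz inequality gives

$$Ew(A\cap U)\le\big(3a^2u\,E|A\cap U|\big)^{1/2}=o(u).$$

Hence $w(U\setminus A)=au+o_P(u)$. This contradicts (A4), since $a>(1+a)/2$. □

**Proof of Theorem 3.1.** We have $7/8\le a<1$ and $u\psi(a)\ge8b\psi(7/8)>0.98b$. So $N'\to\infty$, and the number $N=2^bN'$ of models $m_j$ satisfies $\ln N=u\psi(a)+o(1)$. Also $\psi'(x)\ge1/5$ for $x\ge2/3$, and $\psi(-2/3)>\psi(1)$. Union bounds show that, with probability tending to one,

$$u/3\le\|\xi_{U_j}\|^2\le u+d+b^{3/4}\quad\text{for all }j. \tag{A13}$$

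(i) A regressor outside $B$ belongs to only one candidate. A shattered set with at least two elements therefore lies in $B$, and so $v_n(k)\le2b$. For $k<b+u$ there is at most one candidate of dimension at most $k$, and then $v_n(k)=0$.

(ii) Call $j$ active if $w(U_j)>b^{1/2}$. On (A13), every inactive $j$ has $\|z_{U_j}\|^2\le u+d+O(b^{3/4})$, so it is not retained. Each candidate omits all but at most one of the sets $U_j$. Hence at most $1+r$ indices are active.

Let $M'$ consist of $B$ and the active models, and note that $r\ge2b\to\infty$. Normal and chi-square tail bounds, with a union bound over $M'$, give

$$\max_{m\in M'}\frac{\big|\sum_{i\in m}(\xi_i^2-1)\big|+\big|\sum_{i\notin m}\tau_i\xi_i\big|}{R(m)}\to0\quad\text{in probability}.$$

Thus $L(m)/R(m)\to1$ uniformly on $M'$. Moreover, the risk of the selected model is within a factor $1+o_P(1)$ of the smallest risk among $B$ and the retained models.

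Suppose that $m_j$ minimizes the risk over $M_n$. If $w(U_j)\ge d+2b^{9/10}$, then $m_j$ is retained with probability tending to one. This follows from Chebyshev's inequality, since $\|z_{U_j}\|^2$ has mean $u+w(U_j)$ and variance $2u+4w(U_j)$. Otherwise

$$R(B)-R(m_j)\le w(U_j)-d=o(r).$$

This proves $r_n$-optimality.

Finally, for all inactive $j$, (A13) gives

$$L(m_j)-L(B)\ge u/3-b^{1/2}-\|\xi_B\|^2>0$$

with probability tending to one. So the loss is minimized in $M'$, and $l_n$-optimality follows.

(iii) Put $W_i=|\xi_{(i,0)}^2-\xi_{(i,1)}^2|$ and $\theta=P(W_i>20)$. Then $0<\theta\le0.1$. Fix an index $j_0=(v_0,\ell_0)$. In the case of a nonrandom penalty, take one for which $\mathrm{pen}_n(m_{j_0})$ is largest among the $m_j$.

Let $\beta=0$, and let $\tau$ be supported on $U_{j_0}$ with $w(U_{j_0})=d+\theta b$. Then $r=R(m_{j_0})=b+u$ and $l\le r+o_P(b)$. Every other candidate has risk at least $r+\theta b$ and, by (A13), loss at least $r+\theta b-o_P(b)$ uniformly. It therefore suffices to show that, with probability tending to one, some $m_j$ has a smaller $RSS$ than $m_{j_0}$. For $m_{j_0}$ we have

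$$\sum_{i\in m_{j_0}}z_i^2=b+u+d+\theta b+o_P(b). \tag{A14}$$

Let $I=\{i:W_i>20\}$, so that $|I|=\theta b+o_P(b)$. Consider the indices $j=(v,\ell)$ with $\ell\ne\ell_0$ for which $v_i$ picks the larger of the two squares for every $i\in I$. There are at least $N2^{-|I|-1}$ of them. Let $\hat\jmath=(\hat v,\hat\ell)$ maximize $\|\xi_{U_j}\|^2$ among them.

Since $a-4\theta/\nu\ge2/3$, the exact chi-square exponent gives

$$P(\chi_u^2\ge u+d-4\theta b)\ge N^{-1}\exp\{4\theta b/5-o(b)\}.$$

The variables $\|\xi_{U_j}\|^2$ are independent of each other and of $\xi_B$, and $4/5>\ln2$. Hence $\|\xi_{U_{\hat\jmath}}\|^2\ge u+d-4\theta b$ with probability tending to one.

Given $\xi_B$, the entries $\hat v_i$, $i\notin I$, are independent and uniform on $\{0,1\}$. So $\sum_{i\le b}\xi_{(i,\hat v_i)}^2$ has conditional variance at most $100b$ and conditional mean

$$\frac12\|\xi_B\|^2+\frac12\sum_{i\in I}W_i\ge b+10\theta b-o_P(b).$$

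Altogether,

$$\sum_{i\in m_{\hat\jmath}}z_i^2\ge b+u+d+6\theta b-o_P(b),$$

which exceeds (A14) with probability tending to one. Thus $m_{j_0}$ is not selected, and the assertion holds with $c=\theta/\{2(\nu+1)\}$. □
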